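# The Maximal Number of Discoveries under Covariate Adaptive Family-wise Error Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adaptive procedures for the family-wise error rate (FWER) imitate an oracle that knows the null probability of each hypothesis. We ask how closely a valid procedure can approach this oracle, and what replaces the oracle for polygenic traits, where no effect need be exactly zero. We consider $m$ normal statistics whose effects follow an unknown, covariate-dependent distribution with Gaussian-type tails. We determine, with its leading constant, the largest number of discoveries that any procedure with strong FWER control can make with probability tending to one. It is the value of the oracle's problem after an explicit term of order $(\log m)^{-1/2}$ is added to the null probability. One nonparametric procedure attains this limit. It controls the FWER in finite samples, without sample splitting, for every correlation matrix whose largest eigenvalue obeys a given bound. The same results hold, with another explicit constant, when sign errors are counted. For a polygenic trait the optimal threshold has order $\alpha(\log m)^{1/2}/m$. It yields more discoveries, by an unbounded factor, than any procedure that is valid under arbitrary alternatives.

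## 1 Introduction

A genome-wide association study reports a variant only if it passes a threshold that controls the family-wise error rate (FWER). Two devices are used to relax this threshold. One estimates the proportion of true nulls and plugs it into the Bonferroni correction (Finner and Gontscharuk, 2009; Guo, 2009). The other spreads the error budget unevenly according to side information (Spjøtvoll, 1972; Genovese et al., 2006; Roeder and Wasserman, 2009).

Zhou, Zhang and Chen (2021) combine the two. Given covariates $x_i$, null probabilities $\pi_0(x_i)$ and an alternative p-value distribution $F_1$, their oracle chooses thresholds by solving

$$
\max_{t_i}\sum_{i=1}^m\{1-\pi_0(x_i)\}F_1(t_i)\quad\text{s.t.}\quad\sum_{i=1}^m\pi_0(x_i)t_i\le\alpha. \tag{1}
$$

They fit a logistic model for $\pi_0$, take $F_1(t)=t^k$, and replace $\pi_0$ in the constraint by a conservative estimate based on censored p-values. They prove asymptotic FWER control for independent hypotheses. Dependence, covariate-dependent alternatives and nonparametric modelling are left open.

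Much is now known about the validity of learned weights. Cross-weighting gives finite-sample control when independent folds are available (Ignatiadis and Huber, 2021). Conditioning on sufficient statistics serves the same purpose when the dependence is known (Fithian and Lei, 2022; Sengupta and Janson, 2026). Less is known about optimality. Most powerful procedures have been characterized for a fixed number of hypotheses and specified alternatives (Rosset et al., 2022; Dubey and Huo, 2026). To our knowledge, no result says how many discoveries are possible at genome scale when the effects are unknown.

Problem (1) does not settle this question. Its constraint is an average over a prior, whereas strong control must hold for every vector of effects. The gap is widest for highly polygenic traits, where nearly every variant may have some effect (Boyle et al., 2017). There $\pi_0=0$, and the oracle rejects everything.

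We show that (1) becomes the right problem after two changes. The budget $\alpha$ becomes $-\log(1-\alpha)$, as in Šidák's correction. More importantly, the null probability in the constraint becomes

$$
\pi_0(x)+2\pi g_x(0)\left\{\frac{(1-k)\operatorname{artanh}\rho}{\rho\log m}\right\}^{1/2},\qquad \rho=\left(\frac{k}{2-k}\right)^{1/2}. \tag{2}
$$

Here $g_x$ is the density of the continuous part of the effect distribution, and $k=k(x)$ is the exponent of the p-value distribution near zero. Expression (2) is the largest proportion of exact nulls that the data cannot rule out. The paper makes two contributions.

- We prove that no procedure with strong FWER control can improve on the modified problem, even one designed with knowledge of the effect distribution. We also find the limit when sign errors are counted.
- We construct a procedure that attains both limits without a model for the null probability or the alternative. It is valid in finite samples under dependence, so it also addresses the three questions left open above.

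Several ingredients come from earlier work. The Fourier statistics of Jin (2008) and Carpentier and Verzelen (2019) lead to an upper bound on the null proportion with excess $2\pi g_x(0)(\log m)^{-1/2}$. This has the order of the excess in (2), but a strictly larger constant for every $0<k<1$. Optimizing a functional over plausible mixing distributions follows Donoho (1988), Brennan et al. (2020) and Ignatiadis and Wager (2022). Gauss–Hermite quadrature appears in the lower bounds of Wu and Yang (2020), and Hermite expansions around a normal prior in those of Kim (2014) and Polyanskiy and Wu (2021). Spending a little of the error budget on a confidence event is due to Berger and Boos (1994). The main new step is to obtain matching constants in the upper and lower bounds.

## 2 Methodology

### 2.1 The setup

Write $L=\log m$ and $a=-\log(1-\alpha)$, with $0<\alpha<1$. Let $N$ be a standard normal variable, with density $\phi$ and survival function $\bar\Phi$. For a signed measure $G$, put $f_G=G*\phi$. For finite measures, $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The positive constants $c$ and $C$ may change between occurrences.

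We observe covariates $x_i\in\mathcal X$ and statistics $Z\sim N_m(\theta,\Sigma)$, with p-values $p_i=2\bar\Phi(|Z_i|)$. The correlation matrix $\Sigma$ is unknown, apart from a bound $\|\Sigma\|\le\lambda$ on its spectral norm. For example, $\lambda$ may bound the number of variants correlated with any one variant, itself included.

We treat two error rates together. For the *FWER*, a rejection is an error if $\theta_i=0$. For the *directional FWER*, each rejection comes with a declared sign, and it is an error unless $\theta_i$ is nonzero with that sign. Let $R$ count rejections and $V$ count errors. Control means that $\mathbb P(V\ge1)\le\alpha$ for all fixed $\theta$ and covariates.

To measure power, let the pairs $(x_i,\theta_i)$ be independent of the noise $Z-\theta$, with the common law $x\sim\nu$, $\theta\mid x\sim G_x$. Rejecting everything with probability $\alpha$ is a valid procedure, so the expected number of discoveries is a poor criterion. We use instead the number of discoveries reached with probability tending to one.

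### 2.2 Optimal rejection rule

**Assumption 1.** For each $x$, $G_x=\pi_0(x)\delta_0+g_x(\theta)\,d\theta$, where $\pi_0(x)\ge0$ and $g_x$ is even, continuous and positive. Moreover, $\theta^{-2}\log g_x(\theta)\to-b(x)/2$ as $|\theta|\to\infty$, with $0<b(x)<\infty$.

Symmetry reflects the arbitrary coding of alleles. Put $k(x)=b(x)/\{1+b(x)\}$, $f_x=f_{G_x}$ and $F_x(t)=\mathbb P(p_i\le t\mid x_i=x)$. The function $F_x$ is concave, because $f_x(z)/\phi(z)$ increases with $|z|$. Lemma S6 shows that $F_x(t)=t^{k(x)+o(1)}$ as $t\to0$. Thus Assumption 1 is a nonparametric counterpart of the beta model in (1).

For a positive function $\varpi$, define

$$
R_m(\varpi,a)=\sup\Big[m\,\mathbb E F_x\{t(x)\}\ :\ t:\mathcal X\to[0,1],\ \ m\,\mathbb E\{\varpi(x)t(x)\}\le a\Big]. \tag{3}
$$

To see which $\varpi$ is relevant, let

$$
\ell_v(0)=1,\qquad \ell_v(\theta)=\tfrac12e^{-v|\theta|-\theta^2/2}\quad(\theta\ne0),\qquad \ell_\infty(\theta)=\mathbb I(\theta=0).
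$$

A two-sided test of size $t$ with critical value at least $v$ makes a directional error with probability at most $t\,\ell_v(\theta)$. This follows from $\bar\Phi(z+|\theta|)\le\bar\Phi(z)e^{-z|\theta|-\theta^2/2}$. Its type I error probability is $t\,\ell_\infty(\theta)$.

A valid procedure must allow for the largest value of $\int\ell_v\,dG'$ among priors $G'$ that the data cannot distinguish from $G_x$. The worst $G'$ turns out to move the small effects onto a nearly regular lattice through zero. With $\rho$ as in (2), define

$$
h_m(k)=2\pi\left\{\frac{(1-k)\operatorname{artanh}\rho}{\rho L}\right\}^{1/2},\qquad q_m(k,v)=\frac{h_m(k)}{1-e^{-v h_m(k)}}. \tag{4}
$$

The first quantity is the spacing of that lattice. Our benchmark is

$$
R_m^*=R_m(\pi_m,a),\qquad \pi_m(x)=\pi_0(x)+g_x(0)\,q_m\{k(x),v\}, \tag{5}
$$

where $v=\infty$ for the FWER and $v=(2L)^{1/2}$ for the directional FWER.

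### 2.3 A feasible procedure

Let $m\ge55$, so that $L\ge4$. Partition the covariate space without looking at $Z$. Let $\mathcal X_1,\dots,\mathcal X_J$ be the occupied cells, containing $m_1,\dots,m_J$ hypotheses. Set

$$
D=9JL^3\left(\frac{2\lambda JL^3}{\alpha}\right)^{1/2},\qquad a_m=\frac{-\log(1-\alpha+2\alpha/L)}{(1+1/L)^3},\qquad s=(1+L^{-2})^{1/2},
$$

$$
u=\max\Big[(2L)^{1/2}-1,\ \{\log(\lambda^{1/2}m^{3/2}L/\alpha)\}^{1/2}\Big].
$$

For $\theta\sim G$, let $G^s$ be the law of $\theta/s$, and let $Q_G$ be the law of $|\theta+N|\wedge L$. Take $\ell=\ell_\infty$ for the FWER and $\ell=\ell_u$ for the directional FWER.

**Algorithm 1.**

1. *Smooth.* Let $\hat Q_j$ be the average, over $x_i\in\mathcal X_j$, of the law of $(|Z_i+N/L|/s)\wedge L$ given $Z_i$. Put $\hat F_j(t)=\hat Q_j\{y:2\bar\Phi(y)\le t+m^{-2}\}$.

2. *Bound the null mass.* With the supremum over all probability measures $G$, put
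$$
\hat\pi_j=\frac1L+\sup_G\left\{\int\ell\,dG-\frac{m_j^{1/2}}{LD}H(\hat Q_j,Q_{G^s})\right\}_+ .
$$

3. *Allocate.* Let $\hat S(w)=\sum_jm_j\hat F_j\{a_mw_j/(m_j\hat\pi_j)\}$. Over $w_j>0$ with $\sum_jw_j\le1$, let $\hat w$ maximize
$$
\hat\Psi(w)=\log\{D+\hat S(w)^{1/2}\}+\frac1{JL}\sum_j\log w_j .
$$

4. *Test.* Put $\hat t_j=a_m\hat w_j/(m_j\hat\pi_j)$. For $x_i\in\mathcal X_j$, reject if $p_i\le\hat t_j\wedge2\bar\Phi(u)$, and declare the sign of $Z_i$.

**Remark 1.** Algorithm 1 is a weighted Bonferroni rule and a deterministic function of the p-values and covariates. It never estimates $k(x)$ or $g_x(0)$. The penalties in steps 2 and 3 keep the thresholds close to nonrandom ones for every $\theta$. This is why the same data can be used for learning and for testing.

## 3 FWER control and optimality

Validity requires no model for the effects.

**Theorem 1.** *For every $m\ge55$, every $\theta\in\mathbb R^m$, all covariates and every correlation matrix with $\|\Sigma\|\le\lambda$, Algorithm 1 controls the chosen error rate at level $\alpha$.*

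Optimality rests on two matching propositions. In both, $\pi_0\ge0$ and $b>0$ are fixed, $k=b/(1+b)$, and either $v_m=\infty$ or $v_m\asymp L^{1/2}$.

**Proposition 1.** *Let $\bar g$ be continuous and positive, with $\limsup_{|\theta|\to\infty}\theta^{-2}\log\bar g(\theta)<-b/2$. Let $\epsilon_m\le m^{-1/2+o(1)}$. Uniformly over probability measures $G\le\pi_0\delta_0+\bar g\,d\theta$ and $G'$ with $H(Q_G,Q_{G'})\le\epsilon_m$,*

$$
\int\ell_{v_m}\,dG'\le\{1+o(1)\}\{\pi_0+\bar g(0)q_m(k,v_m)\}.
$$

**Proposition 2.** *Let $\underline g$ be continuous and positive, with $\liminf_{|\theta|\to\infty}\theta^{-2}\log\underline g(\theta)>-b/2$. For every $\eta_0>0$ there are symmetric signed measures $\mu_m$ with the following property. For large $m$, uniformly over probability measures $G\ge\pi_0\delta_0+\underline g\,d\theta$, the measure $G'=(G+\mu_m)/\{1+\mu_m(\mathbb R)\}$ is a probability measure, and*

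$$
H^2(f_G,f_{G'})=o(1/m),\qquad \int\ell_{v_m}\,dG'\ge(1-\eta_0)\{\pi_0+\underline g(0)q_m(k,v_m)\}.
$$

Apply these to one $G_x$, and let $b$ tend to $b(x)$ from below and from above. Since $H(Q_G,Q_{G'})\le H(f_G,f_{G'})$, we obtain, for any $\epsilon_m=m^{-1/2+o(1)}$,

$$
\sup\big[G'(\{0\}):H(f_{G'},f_x)\le\epsilon_m\big]\sim\pi_0(x)+g_x(0)h_m\{k(x)\}.
$$

This is the interpretation of (2) given in Section 1. To pass from one covariate value to all of them, we add two conditions.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact. Every ball of radius $r\le1$ centred in $\mathcal X$ has $\nu$-probability at least $cr^d$.

**Assumption 3.** For some $r_0>0$, we have $G_{x'}(d\theta)\le\exp\{C\|x-x'\|(1+\theta^2)\}\,G_x(d\theta)$ whenever $\|x-x'\|\le r_0$.

Both hold for any finite set of annotation categories with positive probabilities. Assumptions 1 and 3 hold for finite mixtures of centred normals, with or without an atom at zero, whose log-weights and log-variances are Lipschitz in $x$. This covers logistic null probabilities and covariates that change the effect sizes.

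Under Assumption 3, $k(x)$ is continuous. Let $k_*=\min_xk(x)$. From now on, Algorithm 1 uses the Voronoi cells of a maximal $L^{-2}$-separated subset of $\mathcal X$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Fix $\alpha$ and either error rate. Then $R_m^*=m^{1-k_*+o(1)}$, and the following statements hold.*

*(i) Suppose $\lambda=m^{o(1)}$, and each pair $(x_i,\theta_i)$ is independent of each other pair, with at most $m^{o(1)}$ exceptions. Then, for every $\eta>0$, Algorithm 1 satisfies*

$$
\mathbb P\{R-V\ge(1-\eta)R_m^*\}\to1 .
$$

*(ii) Suppose the pairs are independent and $\Sigma=I$. Consider any possibly randomized procedure whose error rate at $\Sigma=I$ is at most $\alpha+o(1)$, uniformly in $\theta$ and the covariates. Then, for every $\zeta>1$,*

$$
\limsup_{m\to\infty}\mathbb P(R\ge\zeta R_m^*)\le\frac{\alpha}{1-(1-\alpha)^\zeta}<1. \tag{6}
$$

The competitor in (ii) may know $\nu$ and $G_x$. It need not be a threshold rule, and it need only be asymptotically valid under independence. So adaptation, finite-sample validity and protection against local dependence cost nothing to first order.

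If $\pi_0$ is positive everywhere, then $R_m^*\sim R_m(\pi_0,a)$. In that case the oracle (1), with Šidák's budget, is both attainable and unimprovable. If $\pi_0\equiv0$, the limit is set entirely by the second term in (5).

Censored p-values cannot reach either limit. The quantity $\mathbb I(p_i>\gamma)/(1-\gamma)$ used by Zhou et al. (2021) has conditional mean at least

$$
\pi_S(x)=F_x'(1)=\int e^{-\theta^2/2}\,dG_x(\theta)>\pi_0(x).
$$

The same barrier applies to every method that leaves the non-null p-values unrestricted.

**Corollary 1.** *In the setting of Theorem 2(ii), consider a procedure based on the p-values and covariates that controls the FWER for all independent p-values with uniform nulls. It satisfies (6) with $R_m(\pi_S,a)$ in place of $R_m^*$. For either error rate,*

$$
\liminf_{m\to\infty}\frac{R_m^*}{R_m(\pi_S,a)}>1,\qquad\text{and}\qquad\frac{R_m^*}{R_m(\pi_S,a)}\ge(\log m)^{k_*/2-o(1)}\ \text{ if }\pi_0\equiv0 .
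$$

**Example 1.** Take no covariate and $G=N(0,\sigma^2)$, the infinitesimal model. Then $k=1/(1+\sigma^2)$ and $\pi_S=k^{1/2}$. The optimal significance threshold for the FWER is

$$
\frac{-\log(1-\alpha)}{m}\left(\frac{\rho\log m}{2\pi k\operatorname{artanh}\rho}\right)^{1/2}.
$$

For the directional FWER it is multiplied by $1-e^{-\omega}$, where $\omega=(2L)^{1/2}h_m(k)$ does not depend on $m$. Declaring signs therefore has a cost that does not vanish. A Bayesian who controls sign errors only on average over $G$ would use $\int\ell_v\,dG\sim g(0)/v$ in place of $\pi_m$. The resulting threshold exceeds the best valid one by the factor $\omega/(1-e^{-\omega})$.

## 4 Discussions

The results have three limitations. First, Theorem 2 is a first-order statement, and its error terms decay only as $\log m$ grows. The constants in Algorithm 1 were chosen to keep the proof short. We report no numerical study and do not claim that the algorithm, as tuned here, improves on existing methods at current study sizes.

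Second, the upper limit (6) is proved for independent statistics. A procedure that exploits a known pattern of linkage disequilibrium may do better under that pattern.

Third, the gain in Corollary 1 uses the normality of the non-null statistics, and the constant uses $0<k<1$. Heavy-tailed effects, bounded effects and approximately normal statistics require separate analysis.

## Supplementary Material

Section S1 collects facts about Hermite functions and quadrature, and Section S2 proves Propositions 1 and 2. Section S3 gives three further lemmas. Sections S4 and S5 prove the theorems and the corollary.

### S1 Intermediate results for Propositions 1 and 2

Let $\psi_j$ be the Hermite functions. They are orthonormal in $L^2(\mathbb R)$, and $\psi_j(y)$ is a polynomial of degree $j$ times $e^{-y^2/2}$. We use three classical facts. These are the bound $|\psi_j|\le1$, the recurrence

$$
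y\psi_j=(j/2)^{1/2}\psi_{j-1}+\{(j+1)/2\}^{1/2}\psi_{j+1},
$$

and Mehler's formula, which states that for $\xi>0$

$$
\sum_{j\ge0}e^{-\xi j}\psi_j(y)\psi_j(w)=C_\xi\exp\left\{-\frac{y^2+w^2}{2\tanh\xi}+\frac{yw}{\sinh\xi}\right\}.
$$

Given $b$, $k$ and $\rho$, set

$$
\xi=\operatorname{artanh}\rho,\qquad c_1=\{\rho(1+b)\}^{1/2},\qquad c_2=\{\rho(1-k/2)\}^{1/2}.
$$

Since $1+b=1/(1-k)$, we have $c_1^2c_2^2=b/2=\sinh^2\xi$. Comparing exponents gives, for a constant $C_0>0$,

$$
e^{-b\theta^2/2}\,\phi(z-\theta)\,e^{kz^2/4}=C_0\sum_{j\ge0}e^{-\xi j}\psi_j(c_1\theta)\psi_j(c_2z). \tag{S1}
$$

In this notation,

$$
h_m(k)=\frac{\pi}{c_1}\left(\frac{L}{4\xi}\right)^{-1/2}. \tag{S2}
$$

We also use an elementary fact about (4). If $h$ and $v$ change by factors in $[e^{-\eta},e^\eta]$, then $h/(1-e^{-vh})$ changes by a factor in $[e^{-2\eta},e^{2\eta}]$.

For odd $n$, let $He_n$ be the monic orthogonal polynomial of degree $n$ for the weight $e^{-y^2/2}$. Let $y_i$, $|i|\le(n-1)/2$, be its zeros in increasing order, so that $y_0=0$. Put $e_n(y)=He_n(y)e^{-y^2/4}$ and $W_i=(2\pi)^{1/2}n!/e_n'(y_i)^2$. Gauss–Hermite quadrature (Szegő, 1975) states that

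$$
\sum_iW_i\varphi(y_i)=\int\varphi(y)\,dy \tag{S3}
$$

whenever $\varphi(y)e^{y^2/2}$ is a polynomial of degree less than $2n$.

**Lemma S1.** *We have $W_0\le W_i\le(1+y_i^2/2)W_0$ and $|i|\pi(n+1/2)^{-1/2}\le|y_i|\le2n^{1/2}$. As $n\to\infty$, $W_0\sim\pi n^{-1/2}$, and $n^{1/2}y_i\to i\pi$ for each fixed $i$.*

*Proof.* The $y_i$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1,\dots,(n-1)^{1/2}$. Hence $|y_i|\le2n^{1/2}$.

The function $e_n$ solves $e_n''+re_n=0$, where $r(y)=n+1/2-y^2/4$. We have $r\le n+1/2$ everywhere and $r\ge n$ on $[-1,1]$. Sturm's comparison theorem gives the other claims about $y_i$.

On $[0,2n^{1/2}]$ we have $r\ge1/2$ and $r'\le0$. Differentiation shows that $e_n'^2+re_n^2$ decreases there, while $e_n^2+e_n'^2/r$ increases. Evaluating both at $0$ and at $|y_i|$ gives

$$
1\le W_i/W_0\le r(0)/r(y_i)\le1+y_i^2/2 .
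$$

Finally, $|e_n'(0)|=n!!$. So $W_0=(2\pi)^{1/2}(n-1)!!/n!!\sim\pi n^{-1/2}$, by Wallis' formula. ∎

The next lemma is the Posse–Markov–Stieltjes construction (Freud, 1971, Chapter I). We include its proof.

**Lemma S2.** *For $\beta>0$ there is an even polynomial $\Pi$ of degree at most $2n-2$ such that $\Pi(0)=1$, $\Pi(y)\ge e^{-\beta|y|}/2$ for all $y$, and*

$$
\int\Pi(y)e^{-y^2/2}\,dy\le\frac{W_0}{1-\exp\{-\beta\pi(n+1/2)^{-1/2}\}} .
$$

*Proof.* Let $\Omega_-(y)=y\prod_{i<0}(y-y_i)^2$ and $\Omega_+(y)=\prod_{i>0}(y_i-y)^2$. All derivatives of $\chi(y)=e^{\beta y}/\Omega_+(y)$ are nonnegative on $(-\infty,0]$. Let $T$ be the polynomial of degree at most $n-1$ that interpolates $\chi$ at the zeros of $\Omega_-$, counted with multiplicity.

For $y\le0$, the remainder $\chi(y)-T(y)$ equals $\chi^{(n)}(y')\Omega_-(y)/n!$ for some $y'\le0$, so it is nonpositive. For $y\ge0$, every term in Newton's form of $T$ is nonnegative. Hence $\Pi_-=T\Omega_+$ satisfies $\Pi_-(y)\ge e^{\beta y}\mathbb I(y\le0)$, with equality at every node.

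Take $\Pi(y)=\{\Pi_-(y)+\Pi_-(-y)\}/2$. By (S3), the integral in the lemma equals $\sum_{i\le0}W_ie^{-y_i^2/2}e^{\beta y_i}$. By Lemma S1, $W_ie^{-y_i^2/2}\le W_0$, and the sum is bounded by the stated geometric series. ∎

**Lemma S3.** *Let $U$ be continuous and positive, with $\liminf_{|\theta|\to\infty}\theta^{-2}\log U(\theta)>0$. If $0<\gamma<U(0)$, there is an even polynomial $P$ with $0\le P\le U$ and $P(0)=\gamma$.*

*Proof.* Choose $\gamma'\in(\gamma,U(0))$, and let $S(\theta)=\sin(A\theta)/(A\theta)$. For large $A$ we have $\gamma'S^2\le U$ everywhere. The Taylor polynomials $S_r$ of $S$ converge locally uniformly and are bounded by $e^{A|\theta|}$. Therefore $(S_r-S)/U^{1/2}\to0$ uniformly on $\mathbb R$. Take $P=\gamma S_r^2$ with $r$ large. ∎

### S2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* It suffices to treat $v=v_m\asymp L^{1/2}$. The case $v=\infty$ follows from $\ell_\infty\le\ell_{AL^{1/2}}$ on letting $A\to\infty$. Fix a small $\eta>0$, and take odd $n$ with $4\xi n\sim(1-\eta)L$. There are four steps.

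(i) *A majorant.* By Lemma S3, there is an even polynomial $P\ge0$, not depending on $m$, with

$$
P(0)=1,\qquad P(\theta)\bar g(\theta)\le(1-\eta)^{-1}\bar g(0)e^{-b\theta^2/2}.
$$

Take $\Pi$ from Lemma S2 with $\beta=v/c_1$, and define

$$
\varphi(y)=P(y/c_1)\Pi(y)e^{-y^2/2},\qquad\kappa(\theta)=e^{b\theta^2/2}\varphi(c_1\theta).
$$

Then $\kappa(0)=1$. Also $\kappa\ge P\ell_v\ge0$, because $c_1^2<1+b$. Lemmas S1 and S2 and (S2) give, for large $m$,

$$
\int\kappa\,dG\le\pi_0+\frac{\bar g(0)}{(1-\eta)c_1}\int\Pi(y) e^{-y^2/2}\,dy\le\pi_0+(1+3\eta)\,\bar g(0)q_m(k,v). \tag{S4}
$$

(ii) *An unbiased estimator.* The function $\Pi(y)e^{-y^2/2}$ is nonnegative and has bounded integral, so its Hermite coefficients are bounded. By the recurrence, $\varphi=\sum_{j<2n+\deg P}\varphi_j\psi_j$ with $|\varphi_j|\le n^C$. Define the even function

$$
K(z)=\frac{c_2}{C_0}\,e^{kz^2/4}\sum_j\varphi_je^{\xi j}\psi_j(c_2z).
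$$

By (S1) and orthonormality, $\mathbb EK(\theta+N)=\kappa(\theta)$ for every $\theta$. Moreover, $|K(z)|\le Be^{kz^2/4}$, where $B=n^Ce^{2\xi n}=m^{(1-\eta)/2+o(1)}$.

(iii) *Truncation.* Put $M=(2L/k)^{1/2}$ and $B'=4(M+1)m^{1/2}B$. Let $\tilde K=K$ on $[-M,M]$ and $\tilde K=B'$ elsewhere.

Fix $\theta\ge0$ and let $r(z)=e^{kz^2/4}\phi(z-\theta)$. This is a multiple of a normal density with variance less than 2 and mode $z_0=\theta/(1-k/2)$. The bound $\phi(t)\le(t_++1)\bar\Phi(t)$ gives

$$
4B\,r(M)\le B'\,\bar\Phi(M-\theta).
$$

If $z_0\le M$, then $\int_{|z|>M}r\le2\int_M^\infty r\le2\pi^{1/2}r(M)$, and so $\mathbb E\tilde K(\theta+N)\ge\kappa(\theta)$. If $z_0>M$, then $\int_{-\infty}^Mr\le\pi^{1/2}r(M)$, and so $\mathbb E\tilde K(\theta+N)\ge0$. The first case includes all $\theta\le M/2$, and negative $\theta$ follow by symmetry.

Choose $\delta>0$ such that $P\ge1-\eta$ on $[-\delta,\delta]$. For large $m$ and all $\theta$, we conclude that

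$$
\mathbb E\tilde K(\theta+N)\ge(1-\eta)\ell_v(\theta)-e^{-v\delta}. \tag{S5}
$$

(iv) *Change of measure.* We have $f_G(z)\le Ce^{-kz^2/2}$ and $e^{kM^2/2}=m$. It follows that

$$
\int|\tilde K-K|f_G\le m^{-\eta/2+o(1)},\qquad\int\tilde K^2f_G\le m^{1-\eta+o(1)},\qquad\|\tilde K\|_\infty\le m^{1-\eta/2+o(1)}.
$$

For large $m$ we have $M<L$, so $\tilde K(z)$ depends only on $|z|\wedge L$. Use the identity $q'-q=2q^{1/2}(q'^{1/2}-q^{1/2})+(q'^{1/2}-q^{1/2})^2$ and the Cauchy–Schwarz inequality to get

$$
\int\tilde K(f_{G'}-f_G)\le2\epsilon_m\left(\int\tilde K^2f_G\right)^{1/2}+\epsilon_m^2\|\tilde K\|_\infty\le m^{-\eta/2+o(1)}.
$$

Now integrate (S5) against $G'$, and note that $\int Kf_G=\int\kappa\,dG$. This gives

$$
(1-\eta)\int\ell_v\,dG'\le\int\kappa\,dG+o(L^{-1/2}).
$$

Since $q_m\asymp L^{-1/2}$ and $\eta$ is arbitrary, (S4) completes the proof. ∎

*Proof of Proposition 2.* Fix a small $\eta>0$, and take odd $n$ with $4\xi n\sim(1+\eta)L$. By Lemma S3, there is an even polynomial $P$ with $0\le P(\theta)e^{-b\theta^2/2}\le\underline g(\theta)$ and $P(0)=(1-\eta)\underline g(0)$. Define

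$$
\mu_m=P(\theta)e^{-b\theta^2/2}\left(\frac1{c_1}\sum_iW_i\,\delta_{y_i/c_1}-d\theta\right).
$$

Then $G+\mu_m$ dominates the sum of $\pi_0\delta_0$ and the atomic part of $\mu_m$. In particular, it is nonnegative.

Put

$$
d_j=\frac1{c_1}\left\{\sum_iW_iP(y_i/c_1)\psi_j(y_i)-\int P(y/c_1)\psi_j(y)\,dy\right\}.
$$

By (S3), $d_j=0$ for $j<2n-\deg P$. For all $j$ we have $|d_j|\le C(n+j)^C$. For the sum, this follows from Lemma S1. For the integral, it follows from the recurrence and the inequality $\|\varphi\|_1\le C\|(1+y^2)\varphi\|_2$. The same bounds justify integrating (S1) term by term, which gives

$$
f_{\mu_m}(z)e^{kz^2/4}=C_0\sum_je^{-\xi j}d_j\psi_j(c_2z).
$$

Since $f_G(z)\ge ce^{-kz^2/2}$,

$$
\chi^2:=\int\frac{f_{\mu_m}^2}{f_G}\le C\sum_je^{-2\xi j}d_j^2\le n^Ce^{-4\xi n}=m^{-1-\eta+o(1)}.
$$

By the Cauchy–Schwarz inequality, $|\mu_m(\mathbb R)|\le\chi$. Hence

$$
H^2(f_G,f_{G'})\le\int\frac{(f_{G'}-f_G)^2}{f_G}\le\frac{\chi^2}{(1-\chi)^2}=o(1/m).
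$$

Let $h=\pi/(c_1n^{1/2})$, so that $h\sim(1+\eta)^{-1/2}h_m(k)$ by (S2). For fixed $i$, Lemma S1 shows that the $i$th atom of $\mu_m$ lies at $\{1+o(1)\}ih$ and has mass $\{1+o(1)\}P(0)h$. Therefore, for every fixed $I$,

$$
\int\ell_{v_m}\,dG'\ge\{1-o(1)\}\left\{\pi_0+P(0)\,h\left(1+\sum_{i=1}^Ie^{-iv_mh}\right)\right\}.
$$

As $v_mh$ is bounded away from zero, the claim follows by taking $\eta$ small and $I$ large. ∎

### S3 Other intermediate results

**Lemma S4.** *Let $S=\sum_i\chi(x_i,Z_i)$, where $0\le\chi\le1$. For fixed effects and covariates, $\mathbb E\{S^{1/2}-(\mathbb ES)^{1/2}\}^2\le\lambda$. Under the sampling model of Theorem 2(i), the same bound holds with $m^{o(1)}$ in place of $\lambda$.*

*Proof.* Expand the $i$th summand in orthonormal Hermite polynomials of $Z_i-\theta_i$, and let $\gamma_r\in\mathbb R^m$ collect the coefficients of degree $r$. Then $\operatorname{var}S=\sum_{r\ge1}\gamma_r^{\mathrm T}\Sigma^{\circ r}\gamma_r$, where $\circ$ denotes the entrywise product. By Schur's product theorem,

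$$
\lambda I-\Sigma^{\circ r}=(\lambda I-\Sigma)\circ\Sigma^{\circ(r-1)}\succeq0 .
$$

Hence $\operatorname{var}S\le\lambda\sum_i\mathbb E\chi(x_i,Z_i)^2\le\lambda\,\mathbb ES$. Under the sampling model, the conditional mean of $S$ given the pairs adds at most $m^{o(1)}\mathbb ES$ to the variance. Finally, $\{S^{1/2}-(\mathbb ES)^{1/2}\}^2\le(S-\mathbb ES)^2/\mathbb ES$. ∎

**Lemma S5.** *Let $Y$ be centred normal with unit variances and correlation matrix $\Gamma$, and let $z_l\ge u>0$. Then*

$$
\mathbb P(Y_l<z_l\text{ for all }l)\ge\prod_l\{1-\bar\Phi(z_l)\}-\frac{e^{-u^2}}4\sum_{l<l'}|\Gamma_{ll'}| .
$$

*Proof.* Interpolate along $(1-t)I+t\Gamma$. By Plackett's (1954) identity, the derivative of the probability is a sum over pairs $l<l'$. Each term is the product of $\Gamma_{ll'}$, the bivariate density at $(z_l,z_{l'})$, and a conditional probability. Only pairs with $\Gamma_{ll'}<0$ contribute negatively. For these, the density is at most $e^{-u^2}/\{2\pi(1-t^2)^{1/2}\}$, whose integral over $[0,1]$ is $e^{-u^2}/4$. ∎

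**Lemma S6.** *Under Assumptions 1–3, $tF_x'(t)/F_x(t)\to k(x)$ as $t\to0$, uniformly in $x$. If $A\ge1$ and $A/L\le\varpi\le2$, then*

$$
R_m(\varpi,a)=m^{1-k_*+o(1)},\qquad R_m(\varpi/A,a)\ge\{1-o(1)\}A^{k_*-o(1)}R_m(\varpi,a).
$$

*Proof.* By compactness and Assumption 3, for each $\eta>0$ there is a $C$ such that

$$
C^{-1}e^{-\{b(x)+\eta\}\theta^2/2}\le g_x(\theta)\le Ce^{-\{b(x)-\eta\}\theta^2/2}\quad\text{for all }x,\theta. \tag{S6}
$$

The function $\log\{f_x(z)/\phi(z)\}=\log\int e^{z\theta-\theta^2/2}\,dG_x$ is convex. By (S6), it equals $\{1-k(x)+o(1)\}z^2/2$ as $z\to\infty$, uniformly in $x$. Convexity allows this relation to be differentiated, so $-(\log f_x)'(z)=\{k(x)+o(1)\}z$.

It follows that the hazard rate of $f_x$ is $\{k(x)+o(1)\}z$. At $t=2\bar\Phi(z)$, the quantity $tF_x'(t)/F_x(t)$ is the ratio of this hazard rate to that of $\phi$. This proves the first claim, and shows that $F_x(t)=t^{k(x)+o(1)}$ uniformly.

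For the lower bound on $R_m(\varpi,a)$, take $t\equiv a/(2m)$ and restrict to a small ball around a minimizer of $k$. For the upper bound, use $F_x(t)\le Ct^{k_*-\eta}$, the constraint $\mathbb E\,t(x)\le aL/m$, and Jensen's inequality.

If $t$ is feasible for $\varpi$, then $(At)\wedge1$ is feasible for $\varpi/A$. The set $\{At>1/L\}$ has probability at most $aL^2/m$, so it contributes at most $aL^2$ to (3). Elsewhere, the first claim gives $F_x(At)\ge A^{k_*-o(1)}F_x(t)$. ∎

### S4 Proof of Theorem 1

Fix $\theta$, $\Sigma$ and the covariates. Let $\bar G_j$ be the empirical distribution of the effects in cell $j$. Then $\bar Q_j:=\mathbb E\hat Q_j=Q_{\bar G_j^s}$.

Run steps 1–3 of Algorithm 1 with $\bar Q_j$ in place of $\hat Q_j$. This defines nonrandom quantities $\bar F_j$, $\bar\pi_j$, $\bar S$, $\bar\Psi$ and $\bar w$. Taking $G=\bar G_j$ in step 2 shows that

$$
\bar\pi_j\ge\int\ell\,d\bar G_j . \tag{S7}
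$$

Since $2\bar\Phi(L)\le m^{-2}$, censoring at $L$ does not affect $\bar F_j$. Thus $\bar F_j(t)$ is the distribution function of a two-sided p-value, evaluated at $t+m^{-2}$. It is nonnegative, nondecreasing and concave on $[0,\infty)$.

(i) *A confidence event.* Consider the measure $L\,dy$ on $[0,L)$ plus a unit mass at $L$. Its total mass is at most $2L^2$, and each law averaged in step 1 has density at most 1 with respect to it. Apply Lemma S4 at each $y$ and integrate, to get

$$
\mathbb E\sum_jm_jH^2(\hat Q_j,\bar Q_j)\le2\lambda JL^2 .
$$

Put $\epsilon=1/(9JL^3)$, so that $(\epsilon D)^2=2\lambda JL^3/\alpha$. By Markov's inequality, the event

$$
\mathcal E=\Big\{\sum_jm_jH^2(\hat Q_j,\bar Q_j)\le(\epsilon D)^2\Big\}
$$

has probability at least $1-\alpha/L$.

(ii) *Stability on $\mathcal E$.* The triangle inequality gives $|\hat\pi_j-\bar\pi_j|\le\epsilon/L$. Both numbers are at least $1/L$, so each is at most $1+\epsilon$ times the other.

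By Minkowski's inequality, replacing $\hat F_j$ by $\bar F_j$ changes $\hat S(w)^{1/2}$ by at most $\epsilon D$. By concavity, then replacing $\hat\pi_j$ by $\bar\pi_j$ changes the sum by a factor of at most $1+\epsilon$. Therefore $\sup_w|\hat\Psi-\bar\Psi|\le3\epsilon/2$, and $\bar\Psi(\bar w)-\bar\Psi(\hat w)\le3\epsilon$.

The first term of $\bar\Psi$ is concave. With $r_j=\hat w_j/\bar w_j$, the first-order condition at $\bar w$ therefore gives

$$
\bar\Psi(\bar w)-\bar\Psi(\hat w)\ge\frac1{JL}\sum_j(r_j-1-\log r_j).
$$

So $r_j-1-\log r_j\le1/(3L^2)$ for every $j$, which forces $r_j\le1+1/L$. Hence, on $\mathcal E$,

$$
\hat t_j\le\bar t_j:=(1+1/L)^2\,\frac{a_m\bar w_j}{m_j\bar\pi_j}.
$$

(iii) *The nonrandom rule.* Define $z_j\ge u$ by $2\bar\Phi(z_j)=\bar t_j\wedge2\bar\Phi(u)$, and let $X=Z-\theta$. On $\mathcal E$, an error requires one of at most $2m$ events. For a null in cell $j$, these are $X_i\ge z_j$ and $-X_i\ge z_j$. For a non-null, in the directional case only, the event is $-\operatorname{sign}(\theta_i)X_i\ge z_j+|\theta_i|$.

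By (S7), the probabilities of these events sum to at most

$$
\sum_jm_j\bar t_j\int\ell\,d\bar G_j\le(1+1/L)^2a_m . \tag{S8}
$$

Each probability $e$ is at most $\bar\Phi(u)\le m^{-3/4}\le1/(L+1)$, so $-\log(1-e)\le(1+1/L)e$. The product in Lemma S5 is therefore at least $\exp\{-(1+1/L)^3a_m\}=1-\alpha+2\alpha/L$.

Each $X_i$ appears in at most two events. Hence

$$
\sum_{l<l'}|\Gamma_{ll'}|\le2\sum_{i,i'}|\Sigma_{ii'}|\le2m(\operatorname{tr}\Sigma^2)^{1/2}\le2\lambda^{1/2}m^{3/2}.
$$

By the definition of $u$, the correction term in Lemma S5 is at most $\alpha/L$. So the probability that one of the events occurs is at most $\alpha-\alpha/L$. Adding $\mathbb P(\mathcal E^c)$ proves the theorem. ∎

### S5 Proofs of Theorem 2 and Corollary 1

For large $m$ we have $cL^{-1/2}\le\pi_m\le2$, so Lemma S6 gives $R_m^*=m^{1-k_*+o(1)}$. By Assumption 3, for each $x_0$ and $\eta>0$ there is a neighbourhood of $x_0$ on which

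$$
e^{-\eta(1+\theta^2)}G_{x_0}\le G_x\le e^{\eta(1+\theta^2)}G_{x_0}. \tag{S9}
$$

*Proof of Theorem 2(i).* The cells have diameter at most $2L^{-2}$ and probabilities $\nu_j\ge cL^{-2d}$, so there are $O(L^{2d})$ of them. Let $G_j$ and $F_j$ be the averages of $G_x$ and $F_x$ over cell $j$. Let $\tilde F_j$ be defined as $\hat F_j$ is, with $Q_{G_j^s}$ in place of $\hat Q_j$.

(i) *Binning and smoothing are harmless.* Uniformly in $j$, $x\in\mathcal X_j$ and $t\ge0$,

$$
\tilde F_j(t)\sim F_j(t+m^{-2})\sim F_x(t+m^{-2}). \tag{S10}
$$

To see this, note that all three quantities are at least $m^{-2}$. By (S6), effects with $|\theta|>AL^{1/2}$ have probability at most $m^{-3}$ when $A$ is large. On the remaining range, the measures $G_x$ within a cell agree up to a factor $e^{O(1/L)}$.

The critical values $z$ involved are at most $2L^{1/2}$. On the same range, $\log\{\bar\Phi(z-\theta)+\bar\Phi(z+\theta)\}$ has derivative $O(L^{1/2})$ in $\theta$, while $|\theta-\theta/s|=O(L^{-3/2})$. This proves (S10).

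(ii) *Concentration.* Let $N_j(t)$ count the p-values in cell $j$ that are at most $t$. Let $\mathcal T$ consist of $0$ and the points $m^{-2}(1+1/L)^i\le1$, $i\ge0$. By Lemma S4 and Markov's inequality, there is $\Delta=m^{o(1)}$ such that, with probability tending to one,

$$
\sum_jH^2(m_j\hat Q_j,m\nu_jQ_{G_j^s})+\sum_j\sum_{t\in\mathcal T}\big[N_j(t)^{1/2}-\{m\nu_jF_j(t)\}^{1/2}\big]^2\le\Delta^2. \tag{S11}
$$

We work on this event. Then $|m_j^{1/2}-(m\nu_j)^{1/2}|\le\Delta$, so all cells are occupied and $m_j\sim m\nu_j$. Also $H(\hat Q_j,Q_{G_j^s})\le2\Delta(m\nu_j)^{-1/2}$.

(iii) *The null mass.* Any $G$ that makes the bracket in step 2 of the algorithm positive has $H(\hat Q_j,Q_{G^s})\le LDm_j^{-1/2}$. Hence $H(Q_{G_j^s},Q_{G^s})\le m^{-1/2+o(1)}$. Since $s\ge1$, we also have $\int\ell\,dG\le\int\ell\,dG^s$.

Suppose cell $j$ lies in the neighbourhood in (S9). For large $m$, $G_j^s\le e^\eta\pi_0(x_0)\delta_0+\bar g\,d\theta$, where

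$$
\bar g(\theta)=\max_{1\le r\le1+\eta}r\,e^{\eta(1+r^2\theta^2)}g_{x_0}(r\theta).
$$

Apply Proposition 1 with $b=b(x_0)-3\eta$, noting that $u=(2L)^{1/2}-1$ for large $m$. Given $\eta_0>0$, a small enough $\eta$ makes the resulting bound at most $(1+\eta_0)\pi_m(x)$ throughout the neighbourhood, for large $m$.

Finitely many such neighbourhoods cover $\mathcal X$, and eventually every cell lies in one of them. Since $1/L=o(\pi_m)$, we obtain

$$
\hat\pi_j\le\{1+o(1)\}\inf_{x\in\mathcal X_j}\pi_m(x),\quad\text{uniformly in }j. \tag{S12}
$$

(iv) *The allocation.* Let $t(\cdot)$ be feasible for $R_m^*$, with value at least $(1-1/L)R_m^*$. Let $t_j$ be its mean over cell $j$. By (S12), $\sum_jm_j\hat\pi_jt_j\le\{1+o(1)\}a$. Since $a_m\to a$, there is a feasible $w$ with

$$
w_j\ge\frac1{JL},\qquad\frac{a_mw_j}{m_j\hat\pi_j}\ge\{1-o(1)\}t_j .
$$

Put $\tilde S(w)=\sum_jm\nu_j\tilde F_j\{a_mw_j/(m_j\hat\pi_j)\}$. Concavity, Jensen's inequality and (S10) give $\tilde S(w)\ge\{1-o(1)\}R_m^*$. By (S11), $|\hat S^{1/2}-\tilde S^{1/2}|\le\Delta$ everywhere.

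The second term of $\hat\Psi$ is at least $-\log(JL)/L=o(1)$ at $w$, and it is nonpositive at $\hat w$. Both $D$ and $\Delta$ are $m^{o(1)}$. Therefore $\hat\Psi(\hat w)\ge\hat\Psi(w)$ implies $\tilde S(\hat w)\ge\{1-o(1)\}R_m^*$.

(v) *The count.* For large $m$, $\hat t_j\le aL/m_j<2\bar\Phi(u)$, so the cap in step 4 of the algorithm is inactive. Let $t_j^\circ$ be the largest point of $\mathcal T$ not exceeding $\hat t_j$. By concavity,

$$
F_j(\hat t_j+m^{-2})\le(1+1/L)F_j(t_j^\circ)+2F_j(m^{-2}).
$$

Moreover, $m\sup_xF_x(m^{-2})=m^{1-2k_*+o(1)}=o(R_m^*)$. Together with (S10) and (S11), this gives $R\ge\sum_jN_j(t_j^\circ)\ge\{1-o(1)\}R_m^*$.

Finally, (S8) gives $\mathbb E(V\,\mathbb I_{\mathcal E})\le a$, and $\mathbb P(\mathcal E)\to1$. So $V=O_{\mathbb P}(1)$. ∎

*Proof of Theorem 2(ii).* Fix $\eta\in(0,1)$ with $1+2\eta<\zeta$. Cover $\mathcal X$ by finitely many small neighbourhoods of the form (S9), and split it into corresponding measurable pieces. On each piece, apply Proposition 2 to the lower envelope in (S9), with $b$ slightly above the tail exponent of that envelope.

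This gives symmetric priors $G_x'$, measurable in $x$, and a number $\eta_1>0$ such that, for large $m$,

$$
\sup_xH^2(f_x,f_{G_x'})=o(1/m),\qquad\int\ell_v\,dG_x'\ge(1-\eta)\pi_m(x).
$$

Here $v=\infty$ for the FWER, and $v=v_1:=(1+\eta_1)(2L)^{1/2}$ for the directional FWER. Let $\mathbb P'$ denote the model with priors $G_x'$. The laws of the data under $\mathbb P$ and $\mathbb P'$ have total variation distance $o(1)$. Averaging the validity of the procedure over $\theta$ gives $\mathbb P'(V\ge1)\le\alpha+o(1)$.

Under $\mathbb P'$, the effects are independent given the data. Whichever sign is declared, symmetry shows that the posterior probability of a directional error at $(x,z)$ is at least $\phi(z)\int\ell_{|z|}\,dG_x'/f_{G_x'}(z)$. The posterior null probability is the same expression with $\ell_\infty$. For either error rate, a rejection at $(x,z)$ is therefore an error with posterior probability at least

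$$
e(x,z)=(1-\eta)\,\pi_m(x)\,\frac{\phi(z)}{f_{G_x'}(z)}\,\mathbb I(|z|\le v_1).
$$

Let $T$ be the sum of $e(x_i,Z_i)$ over the rejected hypotheses. Then

$$
\mathbb E'\{1-\exp(-T)\}\le\alpha+o(1). \tag{S13}
$$

We now show that many rejections force $T$ to be large. The function $R_m(\pi_m,\cdot)$ is concave and nondecreasing. Let $\tau\ge0$ be a supergradient at $a$. Maximizing $F_x(t)-\tau\pi_m(x)t$ separately at each $x$ gives

$$
0\le A:=m\,\mathbb E\int\{f_x(z)-\tau\pi_m(x)\phi(z)\}_+\,dz\le R_m^*-\tau a. \tag{S14}
$$

Put $\tau'=\tau(1+\eta)/(1-\eta)$ and $Y=\sum_{i=1}^m\{1-\tau'e(x_i,Z_i)\}_+$. Every rejection set satisfies $R\le Y+\tau'T$. The inequality

$$
f_{G_x'}\le(1+\eta)f_x+(1+1/\eta)\big(f_{G_x'}^{1/2}-f_x^{1/2}\big)^2
$$

yields

$$
\mathbb E'Y\le(1+\eta)A+(1+\eta)\,m\,\mathbb P(|Z_1|>v_1)+o(1).
$$

By Lemma S6, the middle term is at most $m^{1-k_*(1+\eta_1)^2+o(1)}=o(R_m^*)$. The summands of $Y$ are independent and lie in $[0,1]$, so its variance is $O(R_m^*)$. Hence $Y\le(1+\eta)A+\eta R_m^*$ with $\mathbb P'$-probability tending to one.

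On this event, $R\ge\zeta R_m^*$ and (S14) imply

$$
\tau'T\ge(\zeta-1-2\eta)R_m^*+(1+\eta)\tau a\ge(\zeta-\eta)\tau a .
$$

The middle expression is positive, so $\tau>0$. Thus $T\ge T_\eta:=(\zeta-\eta)(1-\eta)a/(1+\eta)$. By (S13),

$$
\limsup_{m\to\infty}\mathbb P'(R\ge\zeta R_m^*)\le\frac{\alpha}{1-\exp(-T_\eta)}.
$$

The same bound holds under $\mathbb P$. Letting $\eta\to0$ gives (6), because $\exp(-\zeta a)=(1-\alpha)^\zeta$. ∎

*Proof of Corollary 1.* The density $F_x'$ is at least $\pi_S(x)$. So the same p-values arise from a model in which each hypothesis is null, with a uniform p-value, with probability $\pi_S(x)$. In that model the posterior null probability is $\pi_S(x)\phi(z)/f_x(z)$, and the procedure is valid given the covariates and the null labels. The preceding proof then applies, with $\pi_S$ in place of $\pi_m$ and $f_x$ in place of $f_{G_x'}$.

By compactness and (S6), $\pi_S-\pi_0$ is bounded away from zero. Hence $\pi_m\le\pi_S/A$ for some fixed $A>1$ and all large $m$. If $\pi_0\equiv0$, we may take $A=cL^{1/2}$. Both inequalities now follow from Lemma S6. ∎
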